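\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}^{2}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Optimal-Order Coverage of Smooth Planar Domains by Artificial Potentials with Sublogarithmically Many Neighbours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Artificial potentials spread a swarm over a region using only local measurements, but their energy is not convex and the usual Lyapunov argument does not say whether the final formation covers the region. We prove that it does for the coverage controller of Chacon, Chen and Fetecau, once its interaction range is slightly enlarged. Consider a large number $N$ of vehicles and a connected planar domain $\Omega$ with $C^{1,1}$ boundary, and let $\ell=\sqrt{|\Omega|/N}$. If the range lies between $C(\log N)^{2/5}\ell$ and $N^{1/5}\ell$, then every local minimizer of the energy has separation at least $\ell/C$ and covering radius at most $C\ell$. Both orders are optimal, and $C$ depends only on the ratio of two gains. At the smallest such range each vehicle has $O((\log N)^{4/5})$ neighbours. With range $\Lambda\ell$ for a fixed $\Lambda$, all but a fraction $O(\Lambda^{-4})$ of the domain is covered. For convex domains with piecewise $C^2$ boundary moving at constant velocity, and unsaturated inputs, we prove convergence to such a formation for almost every small constant input bias and almost every initial state.
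\end{abstract}

\section{Introduction}

One of the simplest ways to deploy many vehicles over a region is to let each of them be repelled by its close neighbours and attracted by the region. Such artificial potentials have long been used for sensor deployment and flocking \cite{Howard,Leonard,Olfati}. They need no assignment of destinations and no partition of the domain. With damping the energy decreases, and the swarm approaches its critical points. A user, however, needs to know whether the resulting formation leaves holes or forms clumps.

Chacon, Chen and Fetecau \cite{CCF} proposed a controller of this kind for second order vehicles and moving domains. Its repulsive force is bounded and decreases linearly to zero at a distance $r_d$. They proved flocking, and local asymptotic stability of those covers that are isolated equilibria. They chose $r_d$ heuristically, expected almost every trajectory to reach a local minimum, and left the geometry of the steady states for future work. Voronoi-based controllers \cite{Cortes} come with a similar guarantee, namely convergence to critical points of a coverage cost.

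Separation and covering of optimal order are known for global minimizers of various singular energies \cite{HRSV}, including energies truncated to nearest neighbours \cite{HSV}. The paper \cite{Bilyk} discusses the limits of those methods for weaker repulsion. For kernels with a conical tip, like the one in \cite{CCF}, sharp approximation rates for optimal configurations are obtained in \cite{CFFM}, and gradient flows are studied in \cite{RSW}. A swarm cannot be expected to find a global minimizer. For local minimizers of continuum energies, Balagu\'e, Carrillo, Laurent and Raoul \cite{BCLR} showed that the Laplacian of the potential is nonnegative on the support, and deduced bounds on the dimension of the support. The discrete form of their condition is our starting point.

In this paper we show that, for a smooth connected domain and large $N$, the controller of \cite{CCF} has no bad local minima when $r_d$ exceeds the mean spacing by a factor between $C(\log N)^{2/5}$ and $N^{1/5}$. Every local minimizer is then within a constant factor of optimal for packing, for covering and for the quadratic cost of \cite{Cortes}. The forces are unchanged and the domain need not be convex. Some enlargement is necessary: with the value of $r_d$ chosen in \cite{CCF}, even global minimizers can leave a disc of fixed size empty. For convex domains we also prove convergence from almost every initial state, under a generic small input bias.

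The difficulty is the short range. A vehicle may interact with only $O((\log N)^{4/5})$ others, fewer than the order $\log N$ that a uniformly random deployment needs just to be connected \cite{Penrose}. It does not feel a hole a few ranges away, and small density changes could accumulate over the nearly $\sqrt N$ ranges that span the domain. We first prove that stability forces the repulsive field to be bounded in the domain by a constant times the force of a single vehicle, however dense the swarm is. We then deduce that the swarm transmits stress almost like a fluid, with pressure of order $m^2$ and shear essentially of order at most $m^{3/4}$ at density $m$. Force balance limits the loss of pressure to $O(m^{3/4})$ per doubling of the length scale, which explains the logarithm.

The first step follows the blow-up and Liouville scheme of elliptic theory \cite{Simon}, with an additional argument for the kink of the force at $r_d$. The second uses the stress tensor of Irving and Kirkwood \cite{IK}; stress tensors serve a related purpose for Ginzburg--Landau vortices in \cite{SS}. Our constants come from compactness and are not explicit. Like the convergence results of \cite{CCF}, ours concern the coverage controller without thresholding, and they do not give a positive safety distance during the transient.

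Section \ref{sect:background} collects the analytic background. Section \ref{sect:static} treats steady states in a static domain, and Section \ref{sect:moving} treats convergence for a moving domain. We close with some open problems.

\section{Background: The Inter-Vehicle Potential}
\label{sect:background}

We write $B(x,r)$ for a closed disc, $B_r=B(0,r)$ and $\jb{x}=(1+|x|^2)^{1/2}$. The operator $|D|$ is the Fourier multiplier $|\xi|$. Fix a smooth radial probability density $\psi$, supported in $B_1$ and positive inside, and a smooth radial cutoff $0\le\chi\le1$, equal to $1$ on $B_1$ and supported in $B_2$. For a function $\theta$ we set $\theta_t=t^{-2}\theta(\cdot/t)$.

With unit range and gain, the potential of \cite{CCF}, its force and the divergence of the force are
\begin{gather*}
W(z)=\tfrac12(1-|z|)_+^2,\qquad k(z)=(1-|z|)_+\frac{z}{|z|},\\
G(z)=\dv k(z)=\bigl(|z|^{-1}-2\bigr)\mathbf 1_{B_1}(z).
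\end{gather*}
We put $k(0)=0$. The positivity in the next lemma is classical \cite{Askey,Wendland}.

\begin{lem}\label{lem:fourier}
The transform $\widehat W$ is bounded above and below by positive multiples of $\jb{\xi}^{-3}$. Moreover, $\jb{\xi}^{-3}/\widehat W$ is a finite sum of products of a symbol of order zero and the transform of a finite measure with finite moments of all orders.
\end{lem}
\begin{proof}
In $\mathbb R^3$ the transform of $(1-|z|)_+^2$ is $8\pi(2r+r\cos r-3\sin r)/r^5$, where $r=|\xi|$. This is positive because $r-3\sin r/(2+\cos r)$ is increasing. Integration in $\xi_3$ gives $\widehat W>0$.

The planar transform of $e^{-|z|}$ is $2\pi\jb{\xi}^{-3}$. The difference $Y=W-e^{-|z|}$ equals $-\frac12+\frac16|z|^3-\cdots$ near the origin. Each third derivative of $z^\gamma Y$ is therefore a smooth multiple of arc length on the unit circle plus an exponentially decaying function of bounded variation. Hence all derivatives of $\widehat Y$ are $O(\jb{\xi}^{-7/2})$. Thus $\widehat W=2\pi\jb{\xi}^{-3}(1+X)$, where all derivatives of $X$ are $O(\jb{\xi}^{-1/2})$ and $\inf(1+X)>0$.

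The sums described in the statement form an algebra. It contains $X$, which is a combination of the transforms of $\partial^\gamma Y$, $|\gamma|\le3$, with coefficients of order zero. It contains $X^3/(1+X)$, all of whose derivatives are in $L^2$. So it contains $(1+X)^{-1}=1-X+X^2-X^3/(1+X)$.
\end{proof}

\begin{lem}\label{lem:form}
Let $S$ be supported in $B_1$ with $|\widehat S|\le C\jb{\xi}^{-2\gamma}$. Let $b(x,y)$ be smooth, with derivatives of orders $0$ through a sufficiently large fixed order bounded by $\delta$ on $\{|x-y|\le10\}$. Then the quadratic form with kernel $S(x-y)b(x,y)$ is bounded by $C'\delta\|\cdot\|_{H^{-\gamma}}^2$.
\end{lem}
\begin{proof}
Use a partition of unity at unit scale in $x$ and $y$, and expand $b$ on each piece in a Fourier series. Multiplication by $e^{ij\cdot x}$ has norm $O(\jb{j}^{\gamma})$ on $H^{-\gamma}$, so the series converges absolutely. The squared norms of the pieces of $f$ sum to $O(\|f\|^2_{H^{-\gamma}})$.
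\end{proof}

For a measure $\nu\ge0$ let
\[
\Pi_\nu(x)=\int_{B(x,1)}|x-y|^{-1}\,d\nu(y).
\]
We use two standard facts of potential theory \cite{Mattila}. If $\Pi_\nu$ is locally bounded, then $\nu$ gives no mass to lines or circles. Also, $\nu\in H^{-1/2}_{\rm loc}$, with local norms controlled by the local bounds on $\Pi_\nu$.

\section{Coverage of a static domain}
\label{sect:static}

\subsection{Problem formulation}

Let $\Omega\subset\RR$ be the closure of a bounded connected open set with $C^{1,1}$ boundary. A polygon with rounded corners, convex or not, is an example. We consider $N$ vehicles with dynamics $\dot p_i=v_i$, $\dot v_i=u_i$, and we call $\ell=\sqrt{|\Omega|/N}$ the mean spacing.

\begin{defn}[Separation and covering radius]
For a configuration $p=(p_1,\dots,p_N)$,
\[
\mathrm{sep}(p)=\min_{i\ne j}|p_i-p_j|,\quad
\mathrm{cov}(p)=\max_{x\in\Omega}\min_i|x-p_i|.
\]
\end{defn}

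Comparing areas shows that $\mathrm{cov}(p)\ge\ell/\sqrt\pi$. It also shows that $\mathrm{sep}(p)\le(2/\sqrt\pi+o(1))\ell$ if the vehicles are within $o(1)$ of $\Omega$.
\medskip

\textbf{Optimal-order coverage:} \textit{Choose the interaction range so that every local minimizer of the artificial energy has separation and covering radius of order $\ell$, uniformly in $N$.}

\subsection{Coverage controller}

The controller of \cite{CCF} is $u_i=-\nabla_i\En(p)-a_vv_i$, where
\begin{multline*}
\En(p)=\frac{a_I}{2}\sum_{i<j}(r_d-|p_i-p_j|)_+^2\\
+\frac{a_h}{2}\sum_i\Bigl([[h_i]]+\frac{r_d}{2}\Bigr)_+^2 .
\end{multline*}
Here $[[h_i]]$ is the signed distance from $p_i$ to $\partial\Omega$, negative inside, and the gains are positive. Kinetic plus potential energy decreases, so every asymptotically stable steady state is a local minimizer of $\En$. We set
\[
\kappa=a_h/a_I,\qquad r_d=\Lambda\ell .
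\]

\begin{thm}[Coverage by every local minimizer]\label{thm:main}
There are $C=C(\kappa)$, and $C_\Omega$, $N_0$ depending on $\kappa$ and $\Omega$, with the following property. Let $N\ge N_0$ and $1\le\Lambda\le N^{1/5}$, and let $p$ be any local minimizer of $\En$.
\begin{enumerate}
\item[(a)] If $\Lambda\ge C(\log N)^{2/5}$, then
\[
\mathrm{sep}(p)\ge\ell/C,\qquad \mathrm{cov}(p)\le C\ell .
\]
Moreover, every vehicle is within $C\Lambda^2\ell$ of $\Omega$ and has at most $C\Lambda^2$ others within distance $r_d$.
\item[(b)] In all cases, the points of $\Omega$ farther than $C\ell$ from every vehicle have area at most $C_\Omega\Lambda^{-4}|\Omega|$.
\end{enumerate}
\end{thm}

\begin{rmk}
In case (a), $\Lambda^2\ell\to0$ as $N\to\infty$. The cost $\int_\Omega\min_i|x-p_i|^2dx$ of \cite{Cortes} is at most $C^2\ell^2|\Omega|$, and no configuration has cost below $\ell^2|\Omega|/(4\pi)$. To keep all vehicles inside $\Omega$, one can run the controller on a fixed, slightly smaller inner parallel domain. For large $N$ every local minimizer is then an $r$-subcover of $\Omega$ in the sense of \cite{CCF} (separation at least $r$, depth at least $r/2$), with $r$ within a constant factor of the largest possible.
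\end{rmk}

\begin{rmk}\label{rem:fail}
The covering bound fails for fixed $\Lambda<(2/\sqrt3)^{1/2}$, and so for the choice $\Lambda=1$ of \cite{CCF}. A triangular lattice with spacing slightly above $r_d$ then has density greater than $\ell^{-2}$ by a fixed factor. For large $N$ it contains $N$ points that have depth at least $r_d/2$ and avoid a fixed disc in $\Omega$, and these have zero energy. Stability is also needed: when $\Omega$ is a disc, minimizing $\En$ along a line through its centre gives a collinear equilibrium.
\end{rmk}

\textbf{Normalization.} From now on $r_d=a_I=1$, the positions are denoted by $x_i$, and $x_{ij}=x_i-x_j$. We write $A\lesssim B$ for $A\le CB$ with $C$ depending only on $\kappa$, and we mark dependence on $\Omega$ by a subscript. Now $|\Omega|=N/\Lambda^2$. Every boundary point is touched by an interior and an exterior disc of radius $10R$, where
\[
R=c_\Omega\sqrt N/\Lambda,\qquad c_\Omega N^{3/10}\le R\le\sqrt N .
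\]
Let $K$ be the set of points of depth at least $1/2$ in $\Omega$, and let $d=\dist(\cdot,K)$. For large $N$ the vehicle-domain potential is $V=\frac\kappa2d^2$. We choose a nearest point $P(x)\in K$ and write
\[
\nabla V(x)=\kappa(x-P(x)),\qquad g=|\nabla V|=\kappa d .
\]
The map $P$ is monotone, and it is $2$-Lipschitz on $\{d\le5R\}$ \cite[Thm.~4.8]{Federer}. Thus $\nabla V$ is $3\kappa$-Lipschitz on that set, and for all $x,y$,
\begin{equation}\label{eq:semiconcave}
(\nabla V(x)-\nabla V(y))\cdot(x-y)\le\kappa|x-y|^2 .
\end{equation}

To a configuration we attach
\[
\mu=\sum_i\delta_{x_i},\quad \mu_t=\psi_t*\mu,\quad U=W*\mu,\quad F=k*\mu .
\]
So $\mu_t$ is the density at scale $t$, and $F=-\nabla U$ is the repulsive field. Since $\psi$ is positive inside $B_1$,
\begin{equation}\label{eq:count}
\mu(B(x,t))\lesssim t^2\sup_{B(x,t)}\mu_t .
\end{equation}

\begin{defn}[Settled configuration]
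A configuration is \textbf{settled} if its points are distinct and, for every $i$,
\begin{align}
|F(x_i)-\nabla V(x_i)|&\le 1/N,\label{eq:E}\\
\textstyle\sum_{j\ne i}G(x_{ij})&\le2\kappa .\label{eq:S}
\end{align}
\end{defn}

Each vehicle can check these conditions from its own measurements. We prove Theorem \ref{thm:main} for all settled configurations, which suffices by the next lemma.

\begin{lem}\label{lem:settled}
If $|b_i|\le1/N$ for all $i$, then every local minimizer of $\En-\sum_i b_i\cdot x_i$ is settled.
\end{lem}
\begin{proof}
Move only $x_i$. Replace $V$ by $\frac\kappa2|\cdot-P(x_i)|^2$, and replace $W$ by $\frac12(1-|\cdot|)^2$ for neighbours at distance exactly $1$. These are upper bounds with equality at $x_i$, so $x_i$ remains a local minimizer. If it coincided with another vehicle, the displacements $\pm\varepsilon e$, $|e|=1$, would on average lower the energy by at least $\varepsilon-O(\varepsilon^2)$. Hence the modified energy is smooth at $x_i$. Its gradient vanishes and its Laplacian is nonnegative, which gives \eqref{eq:E} and \eqref{eq:S}.
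\end{proof}

\subsection{The repulsive field at a steady state}

Condition \eqref{eq:E} controls $F$ at the vehicles. We shall control it between them as well. The first lemma explains why this is useful. Put $\|F\|_x=\sup_y|F(x+y)|\jb{y}^{-4}$.

\begin{lem}\label{lem:invert}
For $\theta\in C_c^\infty(\RR)$ and $0<t\le1$,
\[
\Bigl|\theta_t*\mu(x)-\mu_1(x)\textstyle\int\theta\Bigr|\le C_\theta\,t^{-2}\|F\|_x ,
\]
uniformly for $\theta$ in bounded subsets of $C_c^\infty$. For $\theta=\psi$ one may replace $F$ by $F-a$, with any constant vector $a$.
\end{lem}
\begin{proof}
Choose $Z'\in C_c^\infty$ with $\dv Z'=\theta-\psi\int\theta$. Then $\theta_t-\psi\int\theta=\dv Z$, where
\[
Z=tZ'_t+\Bigl(\int\theta\Bigr)\int_t^1(z\psi)_{t'}\,dt' .
\]
It follows that $|\partial^\gamma\widehat Z|\le C_{\theta,\gamma}\jb{\xi}^{-1-|\gamma|}\jb{t\xi}^{-3}$. We have $(\dv Z)*\mu=-\sum_lQ_l*F_l$ with $\widehat Q=\widehat Z/\widehat W$. By Lemma \ref{lem:fourier}, the part of $Q$ at frequencies $\jb{\xi}\sim2^j$ has norm $O(4^j\jb{2^jt}^{-3})$ in $L^1(\jb{z}^4dz)$. The sum over $j\ge0$ is $O(t^{-2})$. For $\theta=\psi$ we take $Z'=0$; then $Z$ is odd and $\int Q=0$.
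\end{proof}

Next we separate the near and far parts of the force. For $s\le1/10$ let $k^s=\chi(\cdot/s)k$. Let $H$ be the Jacobian matrix of the Lipschitz field $k-k^s$, defined on the unit circle by its limit from inside.

\begin{lem}\label{lem:split}
Suppose that $A\ge1$, $a\in\RR$, and that $\mu(B(y,s))\le A$ and $|F(y)-a|\le A$ for all $y\in B(x,2)$. Then $|H*\mu(x)|\lesssim A/s$. If $|x'-x|\le\delta s$ with $\delta\le1$, then
\begin{multline}\label{eq:equi}
|H*\mu(x')-H*\mu(x)|\\
\lesssim\delta A/s+\mu\bigl\{y:\bigl||y-x|-1\bigr|\le\delta s\bigr\}.
\end{multline}
If $x=x_i$ satisfies \eqref{eq:S}, then
\begin{equation}\label{eq:near}
\sum_{j:\,0<|x_{ij}|\le s}|x_{ij}|^{-1}\lesssim A/s .
\end{equation}
\end{lem}
\begin{proof}
The function $\psi_s*H*\mu$ is the Jacobian of $\psi_s*(F-a-k^s*\mu)$. On $B(x,s)$ it is therefore $O(A/s)$, with gradient $O(A/s^2)$. The kernel $H-\psi_s*H$ is supported in $B_{1+s}$. Since $\psi$ is even, Taylor's formula gives
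\[
|H-\psi_s*H|\lesssim s^2(s+|z|)^{-3}+\mathbf 1_{\{||z|-1|\le s\}} .
\]
Off the unit circle its gradient obeys the same bound divided by $s$. Covering by discs of radius $s$ shows that the right side, convolved with $\mu$, is $O(A/s)$. This proves the first two claims; the last term in \eqref{eq:equi} accounts for the vehicles for which the jump of $H$ is crossed.

Finally, $G=\dv k^s+\tr H$ and $H(0)=0$, while $\dv k^s\ge|z|^{-1}\mathbf 1_{B_s}-Cs^{-1}\mathbf 1_{B_{2s}}$. So \eqref{eq:S} gives \eqref{eq:near}.
\end{proof}

The following lemma classifies the continuum limits of settled configurations.

\begin{lem}[Liouville property]\label{lem:liouville}
Let $\nu\ge0$ be a measure with $\Pi_\nu$ locally bounded, and let $u$ be a continuous vector field. Suppose that $\dv u$ is represented by a function $h$ that differs from $(\chi/|z|)*\nu$ by a continuous function, and that
\[
u=0\quad\text{and}\quad h\le0\qquad\text{on }\supp\nu .
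\]
\begin{enumerate}
\item[(i)] If $\Pi_\nu$ grows at most polynomially and $u=k*\nu$, then $u=0$.
\item[(ii)] If $\Pi_\nu$ and $u$ are bounded and $|D|^3u=-2\pi\nabla\nu$, then $u$ is constant and $\nu$ is a multiple of Lebesgue measure.
\end{enumerate}
\end{lem}
\begin{proof}
In both cases $\nabla\nu\in H^{-3/2}_{\rm loc}$ and $u\in H^{3/2}_{\rm loc}$. The norms on unit discs grow polynomially in (i) and are bounded in (ii). Since $\psi_\varepsilon*|z|^{-1}\lesssim|z|^{-1}$, we have $\psi_\varepsilon*h\to h$ pointwise and locally boundedly. Thus, for $0\le w\in C_c^\infty$,
\begin{equation}\label{eq:sign}
\begin{split}
-\langle wu,\nabla\nu\rangle&=\lim_{\varepsilon\to0}\int\dv(w\,\psi_\varepsilon*u)\,d\nu\\
&=\int wh\,d\nu\le0 .
\end{split}
\end{equation}

(i) By a partition of unity, \eqref{eq:sign} holds for $w=\varphi^2$ with $\varphi=e^{-\jb{\delta x}}$. Put $f=\varphi\nabla\nu\in H^{-3/2}$. As $u=-W*\nabla\nu$, the left side of \eqref{eq:sign} is the quadratic form with kernel $W(x-y)\varphi(x)/\varphi(y)$, evaluated at $f$. By Lemmas \ref{lem:fourier} and \ref{lem:form} it is at least $(c-C\delta)\|f\|_{H^{-3/2}}^2$. For small $\delta$ we obtain $\nabla\nu=0$, and so $u=0$.

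(ii) For any $L\ge1$ the field $v=u(L\,\cdot)$ satisfies $\langle\varphi^2v,|D|^3v\rangle\le0$ for every translate $\varphi$ of $\chi$. Let $\tilde\varphi$ be the corresponding translate of $\chi(\cdot/3)$. The number $J=\sup_\varphi\|\varphi v\|_{H^{3/2}}$ is finite. Away from the diagonal the kernel of $|D|^3$ is a multiple of $|z|^{-5}$. The commutator $[\varphi,|D|^3]$ maps $H^1$ to $H^{-1}$, since $\bigl||\xi|^3-|\xi'|^3\bigr|\lesssim\jb{\xi-\xi'}^2\jb{\xi}\jb{\xi'}$. Hence
\[
\|\varphi v\|_{H^{3/2}}^2\lesssim\|\tilde\varphi v\|_{H^1}^2+\|v\|_\infty^2
\lesssim J^{4/3}\|u\|_\infty^{2/3}+\|u\|_\infty^2 .
\]
So $J\lesssim\|u\|_\infty$, independently of $L$. The embedding of $H^{3/2}$ in $C^{1/2}$ gives $|u(z)-u(0)|\lesssim\|u\|_\infty(|z|/L)^{1/2}$. Letting $L\to\infty$ shows that $u$ is constant, and then $\nabla\nu=0$.
\end{proof}

We can now prove the main local estimate. It holds at every density, and we state it with a weight because it will be applied twice.

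\begin{prop}\label{prop:field}
Let $a$ be a vector field on $\RR$. Let a finite configuration of distinct points satisfy \eqref{eq:S} and $|F(x_i)-a(x_i)|\le1$ for all $i$. Let $\omega\ge1$ satisfy, for all $x,y$,
\begin{gather*}
\omega\ge\frac{|a|^2}{1+|a|+\mu_1},\qquad \omega(y)\le C_0\,\omega(x)\jb{x-y}^4,\\
|a(y)-a(x)|\le C_0\,\omega(x)\jb{x-y}.
\end{gather*}
Then $|F-a|\le C(\kappa,C_0)\,\omega$ on $\RR$.
\end{prop}
\begin{proof}
Constants may depend on $C_0$ in this proof. Far from the vehicles $F=0$, $\mu_1=0$ and $\omega\ge|a|$, so $\Theta=\sup|F-a|/\omega$ is finite. Suppose that $\Theta\to\infty$ along a sequence of examples. We omit the index of the sequence and pass to subsequences freely.

Translate so that $A:=|F(0)-a_0|\ge\Theta\omega(0)/2$, where $a_0=a(0)$. Then $A\to\infty$ and
\begin{equation}\label{eq:Fbound}
|F(y)-a_0|\lesssim A\jb{y}^4,\quad |F(x_i)-a_0|\le o(A)\jb{x_i}.
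\end{equation}
Put $\rho=\mu_1(0)+A$ and $s=\sqrt{A/\rho}\le1$. The first condition on $\omega$ gives $|a_0|^2=o(\rho)(\rho+|a_0|)$, so $|a_0|=o(\rho)$. Lemma \ref{lem:invert} with $\theta=\partial_l\psi$ gives
\begin{equation}\label{eq:growth}
\begin{gathered}
|\nabla\mu_1(y)|\lesssim(A+|a_0|)\jb{y}^4,\\
\mu(B(y,1))\lesssim\rho\jb{y}^5 .
\end{gathered}
\end{equation}

We will use the following observation. Suppose that $\varepsilon\sum_j\delta_{z_j}$ converges vaguely to $\nu$, that $\varepsilon\to0$, and that the sums $\varepsilon\sum_{0<|z_i-z_j|\le1}|z_i-z_j|^{-1}$ are locally bounded in $z_i$. Every point of $\supp\nu$ is a limit of points $z_i$. By lower semicontinuity, these bounds and the local mass bounds control $\Pi_\nu$ on $\supp\nu$. They then control it everywhere, because a nearest point $z'$ of $\supp\nu$ to $z$ satisfies $|z'-y|\le2|z-y|$ for $y\in\supp\nu$. In particular $\nu$ charges no line or circle. Consequently, convolutions with a bounded, compactly supported kernel that is continuous off one circle and one point converge locally uniformly.

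\smallskip
\textit{Step 1: $s\to0$.} Suppose instead that $s\ge c>0$. By \eqref{eq:S} and \eqref{eq:growth} the observation applies to $\mu/\rho$, and its limit $\nu$ has $\Pi_\nu$ of polynomial growth. We have $F/\rho\to u=k*\nu$ locally uniformly. On $\supp\nu$, \eqref{eq:Fbound} gives $u=0$, and \eqref{eq:S} gives $G*\nu\le0$ by lower semicontinuity. Lemma \ref{lem:liouville}(i) yields $u=0$. This contradicts $|u(0)|\ge c^2$.

\smallskip
\textit{Step 2: limits at scale $s$.} Now \eqref{eq:growth} gives $\mu_1=(1+o(1))\rho$ on $B_{10}$, and Lemma \ref{lem:invert} gives $|\mu_t-\mu_1|\lesssim\rho s^2/t^2$ there. So, for a fixed large $C_1$ and all $y\in B_9$,
\begin{equation}\label{eq:twosided}
\mu(B(y,s))\lesssim A,\qquad \mu_{C_1s}(y)\ge\rho/2 .
\end{equation}
For $y\in B_5$, which may vary along the sequence, define
\[
\nu^y=\frac1A\sum_j\delta_{(x_j-y)/s},\qquad u^y(z)=\frac{F(y+sz)-a_0}{A}.
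\]
By \eqref{eq:near}, \eqref{eq:twosided} and the observation, every limit $\nu$ of $\nu^y$ is nonzero and has bounded $\Pi_\nu$. Since no such limit charges a line, the $\nu^y$-mass of the $\delta$-neighbourhood of a line within $B_1$ is at most $\eta(\delta)+o(1)$, uniformly in $y$ and the line, where $\eta(\delta)\to0$ as $\delta\to0$. Covering the annulus in \eqref{eq:equi} by $O(1/s)$ discs of radius $s$, we bound its mass by $C(\eta(2\delta)+o(1))A/s$ for $x\in B_4$.

Now let $y\in B_3$ and write $u^y=k^s(s\,\cdot)*\nu^y+\phi^y$. The Jacobian of $\phi^y$ at $z$ is $(s/A)H*\mu(y+sz)$. By Lemma \ref{lem:split} and the annulus bound, it is bounded and asymptotically equicontinuous on compact sets. Along a subsequence, $\phi^y$ and its Jacobian therefore converge locally uniformly, with a limit $\phi\in C^1$. Hence
\[
u^y\to u=\bigl(\chi z/|z|\bigr)*\nu+\phi
\]
locally uniformly. By \eqref{eq:Fbound}, $u$ is bounded and vanishes on $\supp\nu$. Multiplying \eqref{eq:S} by $s/A$ and taking the lower limit gives
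\[
h:=\dv\bigl(\chi z/|z|\bigr)*\nu+\dv\phi\le0\quad\text{on }\supp\nu .
\]
By \eqref{eq:Fbound}--\eqref{eq:twosided}, both $u^y$ and $\nu^y$ also converge as tempered distributions.

\smallskip
\textit{Step 3: the equation for the limit.} To use Lemma \ref{lem:liouville}(ii) we still need $|D|^3u=-2\pi\nabla\nu$. The obstacle is the jump of $G$, through which vehicles near the unit circle about $y$ contribute at the same order as vehicles near $y$.

Put $\Gamma=\chi(4z)/|z|$ and $\tau=\nabla(G-\Gamma)$. The vector measure $\tau$ is a bounded function on $B_1$ plus a smooth multiple of arc length on the unit circle. Therefore $\widehat\tau$ vanishes at infinity and $|\tau|*|\tau|$ is absolutely continuous. Also, $|\tau|$ is rotation invariant.

Fix $\zeta$ with $\widehat\zeta\in C_c^\infty(\RR\setminus\{0\})$ and $\widehat\zeta\ne0$ on $\{1\le|\xi|\le2\}$. Let $\zeta^1,\zeta^2,\dots$ list the rational translates of its dyadic dilates. By \eqref{eq:growth} and \eqref{eq:twosided}, the functions $f_l=\rho^{-1}\zeta^l_s*\mu$ are bounded on $B_5$ by constants $C_l$. Define
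\[
\alpha=\sum_l2^{-l}\min(1,|f_l|),\quad \beta=\sum_l2^{-l}\min(1,|\tau*f_l|).
\]
We claim that, along any subsequence and for any points $y\in B_3$,
\begin{equation}\label{eq:claim}
\beta(y)\to0\quad\Longrightarrow\quad u^y(0)\to0\ \text{ and }\ \alpha(y)\to0 .
\end{equation}
Since $F$ is a gradient, $\Delta F=\nabla\Gamma*\mu+\tau*\mu$. Convolving with $\rho^{-1}\zeta_s^l$ gives
\[
(\zeta^l*\Delta u^y)(0)=(\vartheta^l*\nu^y)(0)+\tau*f_l(y),
\]
where $\widehat{\vartheta^l}=i(\xi/s)\widehat\Gamma(\xi/s)\widehat{\zeta^l}$ tends to $2\pi i(\xi/|\xi|)\widehat{\zeta^l}$ in the Schwartz class. If $\beta(y)\to0$, every limit thus satisfies $-|\xi|^2\widehat u=2\pi i(\xi/|\xi|)\widehat\nu$ away from the origin. So $|D|^3u+2\pi\nabla\nu$ is a polynomial. Its convolution with $\psi_L$ tends uniformly to zero as $L\to\infty$, because $u$ and $\Pi_\nu$ are bounded. Hence it is zero. By Lemma \ref{lem:liouville}(ii), $u$ and $\nu$ are constant. As $u$ vanishes on $\supp\nu\ne\emptyset$ and $\int\zeta^l=0$, this proves \eqref{eq:claim}.

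\smallskip
\textit{Step 4: from most points to the origin.} Restricting $\mu$ to $B_6$ changes $f_l$ by $o(1)$ on $B_4$. The modified $f_l$ is bounded in $L^1\cap L^\infty$, and its spectrum lies in $\{|\xi|\ge c_l/s\}$. Since $\widehat\tau$ vanishes at infinity, Plancherel's theorem gives $\int_{B_3}\beta\,dy\to0$.

By absolute continuity, $\beta\to0$ in $L^1(|\tau|*|\tau|)$. By \eqref{eq:claim}, the same holds for $\alpha$. On $B_2$ we have $|\tau*f_l|\le C_l'\,|\tau|*\alpha$, so $\beta\to0$ in $L^1(|\tau|)$. Using \eqref{eq:claim} again, $\alpha\to0$ in $L^1(|\tau|)$, and the same inequality gives $\beta(0)\to0$. A last application of \eqref{eq:claim} gives $u^0(0)\to0$. But $|u^0(0)|=1$ by the definition of $A$.
\end{proof}

\subsection{Confinement and separation}

For the rest of the section the configuration is settled, $1\le\Lambda\le N^{1/5}$, and $N$ is large. Define
\[
m=1+g+\mu_1,\qquad \omega=1+g^2/m,\qquad M=1+\sup\mu_1 .
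\]

\begin{lem}\label{lem:field}
We have $M\gtrsim\Lambda^2$ and $\max_id(x_i)=o(R)$. Moreover,
\begin{equation}\label{eq:field}
|F|+|\nabla\mu_1|\lesssim1+g,\qquad |F-\nabla V|\lesssim\omega ,
\end{equation}
and $\omega$ satisfies the conditions of Proposition \ref{prop:field} with $a=\nabla V$ and $C_0=C_0(\kappa)$.
\end{lem}
\begin{proof}
For all $x,y$,
\begin{equation}\label{eq:crude}
|\nabla V(y)-\nabla V(x)|\le2g(x)+\kappa|x-y| .
\end{equation}
So Proposition \ref{prop:field} applies with the weight $1+g$. Together with Lemma \ref{lem:invert}, it gives the first bound in \eqref{eq:field}.

Let $w_j=e^{d(x_j)/\sqrt M}$, $g_j=g(x_j)$ and $e_j=w_j\nabla V(x_j)$. Every vehicle has $O(M)$ neighbours, so \eqref{eq:E} and \eqref{eq:semiconcave} give
\begin{align*}
\sum_jw_jg_j(g_j-1)&\le\frac12\sum_{j,l}(e_j-e_l)\cdot k(x_{jl})\\
&\lesssim M\sum_jw_j\bigl(1+g_j/\sqrt M\bigr).
\end{align*}
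Thus $\sum_jw_j(g_j^2-CM)\le0$. The terms with $g_j^2\le2CM$ have $w_j\lesssim1$, so all the others have $w_j\lesssim N$. Hence $d(x_j)\lesssim\sqrt M\log N$ for every $j$.

It follows that $|\nabla\mu_1|\lesssim\sqrt M\log N$ everywhere. Integrating $\mu_1$ near its maximum gives $N\gtrsim(M-1)^3/(M\log^2N)$, so $M\lesssim\sqrt N\log N$. Therefore $d(x_j)\lesssim N^{1/4}\log^{3/2}N=o(R)$. The support of $\mu_1$ then has area at most $2|\Omega|$, so $N\le2M|\Omega|$ and $M\ge\Lambda^2/2$.

The bound on $\nabla\mu_1$ gives $m(y)\lesssim m(x)\jb{x-y}^2$, and hence $\omega(y)\lesssim\omega(x)\jb{x-y}^4$. It remains to check the condition on $a=\nabla V$. If $\mu_1(x)=0$, then $g(x)\le\omega(x)$ and \eqref{eq:crude} suffices. Otherwise $d(x)\le R$. We then use the Lipschitz bound when $|x-y|\le R$, and \eqref{eq:crude} when $|x-y|>R$. Proposition \ref{prop:field} now gives the second bound in \eqref{eq:field}.
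\end{proof}

\begin{prop}\label{prop:sep}
For all $i\ne j$, $g(x_i)\lesssim\sqrt M$ and $|x_{ij}|\gtrsim1/\sqrt M$.
\end{prop}
\begin{proof}
We may assume that $g_0=g(x_i)$ exceeds a large constant when proving the first bound. Let $L=g_0/(6\kappa)$ and $e=\nabla V(x_i)/g_0$. On $B(x_i,L)$ we have $e\cdot\nabla V\ge g_0/2$ and $g\le3g_0/2$. Let $C_2$ be a large constant.

Suppose first that $U(x)\ge C_2g_0$ at some $x\in B(x_i,L)$. Move from $x$ towards $P(x)$ until $g=g_0/4$. As long as $U\ge C_2g_0/2$, the bound $U\lesssim m$ and \eqref{eq:field} give $|F-\nabla V|\le g_0/8$. So $U$ increases at rate at least $g_0/8$ along the whole segment, whose length is at least $g_0/(4\kappa)$. Hence $g_0^2\lesssim\sup U\lesssim M$.

Otherwise $U\le C_2g_0$ on $B(x_i,L)$, and so $\mu(B(x,1))\lesssim g_0$ on $B(x_i,L-1)$. Take the component of \eqref{eq:E} along $e$ and sum with weights $w_j=\exp(-\delta|x_{ij}|)$. Since $k$ is odd,
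\[
\sum_jw_j\bigl[e\cdot\nabla V(x_j)-1-C\delta\,\mu(B(x_j,1))\bigr]\le0 .
\]
For a small fixed $\delta$, the bracket is at least $1$ when $|x_{ij}|\le L-1$. It is always at least $-CM$, by \eqref{eq:E}. As $w_i=1$, we obtain $1\lesssim M^2\exp(-\delta L/2)$. Thus $g_0\lesssim1+\log M\lesssim\sqrt M$.

For the second bound, evaluate $m$, $g$ and $\omega$ at $x_i$, and put $s=\frac1{10}\sqrt{\omega/m}\le\frac1{10}$. By Lemma \ref{lem:field}, $\|F-\nabla V(x_i)\|_y\lesssim\omega$ for $y\in B(x_i,3)$. Lemma \ref{lem:invert} and \eqref{eq:count} give $\mu(B(y,s))\lesssim s^2m+\omega\lesssim\omega$ on $B(x_i,2)$. So \eqref{eq:near} holds with $A=C\omega$, and
\[
|x_{ij}|\gtrsim s/\omega\gtrsim(m+g^2)^{-1/2}\gtrsim M^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Pressure balance}

So far the swarm could be dense in one part of $\Omega$ and absent from another. To exclude this, let $S(z)=z\otimes k(z)$ and consider the smoothed Irving--Kirkwood stress
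\[
T(y)=\frac12\sum_{i,j}S(x_{ij})\int_0^1\psi(y-x_j-tx_{ij})\,dt .
\]
Differentiating under the integral gives
\begin{equation}\label{eq:balance}
\dv T(y)=-\sum_i\psi(y-x_i)F(x_i).
\end{equation}
We call $q=\frac{\pi}{24}\mu_1^2$ the pressure.

\begin{lem}\label{lem:stress}
On any set $\{d\le C_3\}$ we have
\[
T=qI+T^0+\partial_1T^1+\partial_2T^2,
\]
with $|T^0|\lesssim m^{3/4}$, $|T^1|+|T^2|\lesssim m$ and $|T-qI|\lesssim m$. The constants may depend on $C_3$.
\end{lem}
\begin{proof}
Fix $y$ in this set, and write $m=m(y)$ and $\bar\mu=\mu_1(y)$. By \eqref{eq:field}, $\|F\|_x$ and $|\nabla\mu_1(x)|$ are $O(1)$ for $x\in B(y,10)$.

We have $T(y)=\mathcal B(\mu,\mu)$ for a symmetric bilinear form $\mathcal B$. Its kernel is $S(x-x')$ times a smooth function, and it vanishes unless $x,x'\in B(y,2)$. Put $\eta=\chi((\cdot-y)/3)$ and $\sigma=\eta(\mu-\bar\mu)$. Then
\[
T(y)=\bar\mu^2\mathcal B(1,1)+2\bar\mu\,\mathcal B(1,\sigma)+\mathcal B(\sigma,\sigma).
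\]
The first term is $q(y)I$, since $\int S=I\int W=\frac\pi{12}I$.

For the second term, $\mathcal B(1,\sigma)=\Psi*\mu(y)$, where
\[
\Psi(x)=\frac12\int S(z)\int_0^1\psi(x-tz)\,dt\,dz-\frac\pi{24}\psi(x)I .
\]
This function is smooth, even and compactly supported, and has integral zero. So $\Psi=\sum_l\partial_l\theta^l$ with odd $\theta^l\in C_c^\infty$. By Lemma \ref{lem:invert}, both $\Psi*\mu$ and $\theta^l*\mu$ are $O(1)$. The second term is therefore $O(m)$. As a function of $y$ it equals $\sum_l\partial_lT^l+O(1)$, with $T^l=2\mu_1\,\theta^l*\mu$.

For the third term, the second derivatives of $S$ consist of a smooth multiple of arc length, a singularity at the origin that is homogeneous of degree $-1$, and a function of bounded variation. Thus $|\widehat S|\lesssim\jb{\xi}^{-5/2}$. Lemma \ref{lem:form} and Plancherel's theorem give
\[
|\mathcal B(\sigma,\sigma)|\lesssim\|\sigma\|_{H^{-5/4}}^2\lesssim\int_0^1t^{3/2}\|\psi_t*\sigma\|_{L^2}^2\,dt .
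\]
Lemma \ref{lem:invert} with $\theta(z)=\psi(z)\eta(x-tz)$ gives $|\psi_t*\sigma(x)|\lesssim t^{-2}$. Also $\|\psi_t*\sigma\|_{L^1}\lesssim m$. So $\|\psi_t*\sigma\|_{L^2}^2\lesssim\min(t^{-4},mt^{-2})$. Splitting the integral at $t=m^{-1/2}$ bounds it by $Cm^{3/4}$.
\end{proof}

\begin{prop}\label{prop:pressure}
There is $C_4=C_4(\kappa)$ such that, if $M\ge C_4(\log N)^{4/5}$, then $\mu_1\gtrsim M$ on $\Omega$.
\end{prop}
\begin{proof}
Let $x_*$ maximize $\psi*U$. Since $\psi*W\gtrsim\psi$ and $\psi*U\lesssim m$, we have $m(x_*)\gtrsim M$. The point $x_*$ is within distance $2$ of a vehicle, so $\omega(x_*)\lesssim1$ by Proposition \ref{prop:sep}. As $\psi*F(x_*)=0$, Lemma \ref{lem:field} gives $g(x_*)\lesssim1$. Thus $x_*$ is at bounded distance from $\Omega$, and $q(x_*)\gtrsim M^2$.

Let $x$ be $x_*$ or any point of $\Omega$. For $1\le r\le R$, put $y_r=x$ if $x$ has depth at least $4R$. Otherwise put $y_r=x+2(r-1)n$, where $n$ is the inward normal at the boundary point nearest to $x$. The discs $B(y_r,r+1)$ stay at bounded distance from $K$, and they lie in $K$ once $r$ exceeds a constant $C$. By \eqref{eq:E} and \eqref{eq:balance}, $|\dv T|\lesssim M(\mathbf 1_{r\le C}+1/N)$ on $B(y_r,r)$. Now
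\[
\frac{d}{dr}(\psi_r*q)(y_r)=\int\psi(z)\Bigl(\frac{dy_r}{dr}+z\Bigr)\cdot\nabla q(y_r+rz)\,dz .
\]
Substitute the decomposition of Lemma \ref{lem:stress}, and integrate by parts once for $T^0$ and twice for $T^1,T^2$. The derivative is at most a constant times
\[
M\mathbf 1_{r\le C}+\frac MN+\frac{M^{3/4}}r+\frac M{r^2}
\]
in absolute value. Also $|q(x)-\psi*q(x)|\lesssim M$, by \eqref{eq:field}. Hence
\[
|q(x)-(\psi_R*q)(y_R)|\lesssim M^{3/4}\log N+M .
\]

The point $y_R$ has depth at least $3R/2$. The points of such depth form, up to scaling, a fixed connected $C^{1,1}$ domain, so any two are joined within it by a path of length at most $C_\Omega R$. Along the path, the same integration by parts gives $|\nabla(\psi_R*q)|\lesssim M/R$. Therefore, for all $x\in\Omega$,
\[
|q(x)-q(x_*)|\le CM^{3/4}\log N+C_\Omega M .
\]
For large $C_4$ and $N$, the right side is at most $q(x_*)/2$.
\end{proof}

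\begin{proof}[Proof of Theorem \ref{thm:main}]
In the present units $\ell=1/\Lambda$. On $\Omega$ we have $g\le\kappa/2$, so \eqref{eq:field} and Lemma \ref{lem:invert} give $\mu_t\ge\mu_1-Ct^{-2}$ for $t\le1$. Thus a point of $\Omega$ with $\mu_1\gtrsim\Lambda^2$ has $\mu_t>0$ for $t=\min(1,C/\Lambda)$. It is then within $C\ell$ of a vehicle.

(a) Since $M\gtrsim\Lambda^2$, the hypothesis on $\Lambda$ makes Proposition \ref{prop:pressure} applicable. So $\mu_1\gtrsim M\gtrsim\Lambda^2$ on $\Omega$, which gives the covering bound. Moreover $N\ge\int_\Omega\mu_1\gtrsim M|\Omega|$, that is, $M\lesssim\Lambda^2$. The other assertions follow from Proposition \ref{prop:sep} and \eqref{eq:count}.

(b) By the argument for (a), we may assume $M<C_4(\log N)^{4/5}$. In particular $\Lambda^2\lesssim\log N$. Let $\Omega'$ be the set of points of depth greater than $3/2$. Then $|\Omega\setminus\Omega'|/|\Omega|\le C_\Omega/R=o(\Lambda^{-4})$. By Proposition \ref{prop:sep}, the integral of $\mu_1$ outside $\Omega'$ is at most $C_\Omega RM^{3/2}=o(N)$. So the mean $\bar q$ of $q$ over $\Omega'$ satisfies $\bar q\gtrsim\Lambda^4$.

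On a bounded John domain, every $f\in L^2$ of mean zero equals $\dv Z$ for some $Z\in H_0^1$ with $\|\nabla Z\|_2\le C\|f\|_2$, where $C$ depends only on the John constant \cite{ADM}. The domains $\Omega'$ have John constants bounded in terms of $\Omega$. Take $f=q-\bar q$. On $\Omega'$ we have $|\dv T|\le m/N$ and $|T-qI|\lesssim m$, and Poincar\'e's inequality gives $\|Z\|_2\le C_\Omega R\|\nabla Z\|_2$. Hence
\begin{align*}
\|q-\bar q\|_2^2&=-\int(T-qI):\nabla Z-\int Z\cdot\dv T\\
&\le C_\Omega\|m\|_2\|q-\bar q\|_2 .
\end{align*}
Since $m^2\lesssim1+q$ on $\Omega'$, the variance of $q$ is at most $C_\Omega\bar q$. By Chebyshev's inequality, $q\ge\bar q/2$ outside a fraction $C_\Omega\Lambda^{-4}$ of $\Omega'$. At such points $\mu_1\gtrsim\Lambda^2$.
\end{proof}

\section{Coverage of a moving domain}
\label{sect:moving}

\subsection{Problem formulation}

Let $\Omega_t=\Omega+tv_d$ with $v_d$ constant. In addition to the assumptions of Section \ref{sect:static}, we suppose that $\Omega$ is convex and that $\partial\Omega$ is a finite union of $C^2$ arcs. We ask that the vehicles flock with the domain and converge, in its frame, to a formation with the properties in Theorem \ref{thm:main}.

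\subsection{Coverage controller with alignment}

We use the law of \cite{CCF}, which includes Cucker--Smale alignment \cite{CS}, and add a constant bias:
\begin{multline}\label{eq:control}
u_i=-\nabla_i\En(p_1-tv_d,\dots,p_N-tv_d)-a_v(v_i-v_d)\\
-\sum_{j\ne i}C_{al}e^{-|p_i-p_j|/l_{al}}(v_i-v_j)+a_Ir_d\,b_i .
\end{multline}
Here $a_v,l_{al}>0$, $C_{al}\ge0$ and $|b_i|\le1/N$. Each vehicle can draw its $b_i$ once, independently and uniformly from an arbitrarily small disc. The bias makes the equilibria nondegenerate and moves them off the kinks of the forces.

In the moving frame and in normalized units, the system reads
\begin{equation}\label{eq:ode}
\ddot x=-\nabla\En_b(x)-\mathcal D(x)\dot x,\qquad \En_b=\En-b\cdot x .
\end{equation}
The matrix $\mathcal D$ is a positive multiple of the identity plus a weighted graph Laplacian. It is bounded, symmetric and uniformly positive definite.

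\subsection{Asymptotic behaviour}

\begin{thm}[Coverage from almost every initial state]\label{thm:dyn}
Let $\Omega$ be as in this section, let $N\ge N_0$ and $1\le\Lambda\le N^{1/5}$, and apply \eqref{eq:control} without thresholding. For almost every $b\in(B_{1/N})^N$ and almost every initial state, the following hold. The solution exists for all $t\ge0$, no two vehicles ever coincide, and $v_i\to v_d$. The relative positions $p_i-tv_d$ converge to an exponentially stable equilibrium that satisfies the conclusions of Theorem \ref{thm:main}.
\end{thm}
\begin{proof}
Constants may depend on all parameters here. Call a configuration distinct if no two of its points coincide.

\textit{Choice of $b$.} On distinct configurations $\nabla\En$ is locally Lipschitz. It is $C^1$ outside a relatively closed null set, where some $|x_{ij}|=1$ or some $x_i$ lies on $\partial K$ or on one of finitely many normal rays. The image of this set under $\nabla\En$ is null. By Sard's theorem for $C^1$ maps in equal dimensions, so is the set of critical values on its complement. For $b$ outside these two sets, $\En_b$ is $C^2$ near each of its distinct critical points, with invertible Hessian. These points are isolated, and hence countable.

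\textit{Global existence.} The energy $\frac12|\dot x|^2+\En_b$ is coercive and does not increase. So a solution continues until two vehicles coincide. Let $Z_n$ be the set of initial states of energy at most $n$ for which this first happens at a time in $[1/n,n]$. For small $\varepsilon$, each such solution spends time at least $\varepsilon$ in the set of states with energy at most $n$ and some $|x_{ij}|\le C_n\varepsilon$. That set has volume $O(\varepsilon^2)$. The vector field has bounded divergence $-\tr\mathcal D$, so Liouville's formula and Fubini's theorem give $\varepsilon|Z_n|=O(\varepsilon^2)$. Hence almost every solution is global.

\textit{Limit points.} Along a global solution, $\int_0^\infty|\dot x|^2dt$ is finite and $\ddot x$ is bounded, so $\dot x\to0$. If $x^\infty$ is a limit point, then $x(t)\to x^\infty$ uniformly on a sequence of unit time intervals.

Suppose that a maximal set $\mathcal I$ of at least two vehicles coincide in $x^\infty$. Let $\bar x$ be their centre of mass, and set
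\[
J=\frac12\sum_{i\in\mathcal I}|x_i-\bar x|^2,\qquad \Sigma=\sum_{i,j\in\mathcal I,\ i<j}|x_{ij}| .
\]
Then $\Sigma\ge\sum_{\mathcal I}|x_i-\bar x|\ge\sqrt{J}$. On these intervals the internal repulsion contributes $(1-o(1))\Sigma$ to $\ddot J$, and the kinetic term is nonnegative. The other potential forces are Lipschitz across the group and contribute $O(J)$. The damping contributes $o(\Sigma)$, and the bias at least $-\Sigma/N$. So eventually $\ddot J\ge\frac14\sqrt J>0$.

Let $J_0=J(t_0)$ be the minimum of $J$ on one such interval. Integrating away from $t_0$ gives $\dot J^2\ge\frac13(J^{3/2}-J_0^{3/2})\ge\frac13(J-J_0)^{3/2}$. By strict convexity $J>J_0$ for $t\ne t_0$, so $J-J_0\ge c|t-t_0|^4$. This contradicts $J\to0$ uniformly on the intervals.

Thus $x^\infty$ is distinct. Integrating \eqref{eq:ode} over the intervals gives $\nabla\En_b(x^\infty)=0$. The set of limit points is connected and countable, so $x(t)$ converges.

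\textit{Saddles.} Let $\mathcal H$ be the Hessian at a distinct critical point. The eigenvalues of the linearized system are the roots of $\det(\lambda^2+\lambda\mathcal D+\mathcal H)$. None is on the imaginary axis, because $\mathcal D$ is positive definite and $\mathcal H$ is invertible. If $\mathcal H$ has a negative eigenvalue, the least eigenvalue of $\lambda^2+\lambda\mathcal D+\mathcal H$ changes sign at some $\lambda>0$. The local stable manifold then has positive codimension. The flow maps are locally bi-Lipschitz, so the basin of this point is null.

There are countably many such points. Almost every solution therefore converges to a critical point with $\mathcal H$ positive definite. This point is exponentially stable, and it is settled by Lemma \ref{lem:settled}. Theorem \ref{thm:main} was proved for all settled configurations.
\end{proof}

\begin{rmk}
In case (a), the limit formation is safe for every collision radius $c_r<\ell/C$. Theorem \ref{thm:dyn} does not assert that this distance is kept on the way, and it does not cover switching to the Hamilton--Jacobi safety controller of \cite{CCF}.
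\end{rmk}

\section{Conclusion}

\subsection{Summary of results}

For smooth connected planar domains and large $N$, multiplying the interaction range of \cite{CCF} by $C(\log N)^{2/5}$ makes every local minimizer of the energy a packing and a covering of optimal order. A large constant factor already covers all but a small fraction of the domain. The proofs use only the conditions \eqref{eq:E} and \eqref{eq:S}, so the vehicles can certify coverage by local tests. For convex domains with piecewise $C^2$ boundary in uniform motion, the unsaturated controller with a generic small bias reaches such a formation from almost every initial state.

\subsection{Future work}

We do not know whether the factor $\Lambda$ must grow with $N$ in Theorem \ref{thm:main}(a). Remark \ref{rem:fail} only rules out $\Lambda<(2/\sqrt3)^{1/2}$. The question is whether shear stress, accumulated over many scales, can hold a large hole open in a stable formation. Other open problems are explicit constants, three-dimensional coverage, and convergence with saturated inputs, with the safety controller, or in non-convex domains.

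\end{document}
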